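# The Optimal Approximation Ratio for Submodular Optimization Over Streams with Inhomogeneous Decays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming submodular optimization with inhomogeneous decays (SSO-ID), each element arrives with its own lifespan, at most $L$. At any time, we must select at most $k$ active elements to maximize a monotone submodular function. Known algorithms with a guarantee either use memory linear in $L$ or store all active data. This work determines the best ratio achievable in small memory. It is a constant $\alpha^*$, defined by an explicit infinite linear program, with $0.445<\alpha^*<0.470$. For every fixed $k$ and $\epsilon$, a deterministic algorithm attains $\alpha^*-\epsilon$ with memory polylogarithmic in $L$. For every $\epsilon$, there is a $k$ for which ratio $\alpha^*+\epsilon$ forces any randomized algorithm to store $L^{\Omega(1)}$ elements. Sliding windows admit a ratio strictly above $\alpha^*$, so inhomogeneous decay is provably harder than homogeneous decay. The optimal algorithm has an enormous dependence on $k$. We also give a $(1/5-\epsilon)$-approximation whose memory is nearly linear in $k$.

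## 1 Introduction

Many summarization tasks ask for $k$ elements of a stream that maximize a monotone submodular function. If elements never expire, the problem is settled: ratio $1/2-\epsilon$ is achievable in small memory (Badanidiyuru et al. 2014), and $1/2+\epsilon$ is not (Feldman et al. 2023). If all elements have the same lifespan, ratio $1/3-\epsilon$ is achievable in small memory (Epasto et al. 2017).

Zhao et al. (2019) introduced SSO-ID, in which lifespans differ. Their BasicStreaming has ratio $1/2-\epsilon$ but runs $L$ insertion-only instances. Their HistApprox has ratio $1/3-\epsilon$ but stores every active element. Their HistStreaming avoids both costs but is a heuristic. How much solution quality must a small-memory algorithm give up when lifespans are arbitrary?

**Motivating Example.** A news site receives many similar batches of stories, each expiring slightly later than the previous one. It must discard most of them, and it judges each story against the batches it has already seen. At query time, those earlier batches may have expired, so later batches must stand in for them. The later batches may be equally valuable and yet overlap less with the discarded stories. With arbitrary lifespans, a new wave of batches can be placed between two consecutive deadlines of the old wave, and the same loss can be inflicted repeatedly.

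**Overview of Our Approach.** We define a constant $\beta$ that measures the worst loss in one such substitution when the batches are perfectly interchangeable, and we put $\alpha^*=1/(1+\beta)$. Ramsey's theorem shows that any stream that overloads our algorithm contains nearly interchangeable batches. Hence no substitution needs to cost more than $\beta$. Conversely, nesting many waves makes every algorithm pay this cost on almost all of its solution.

Our contributions are as follows.

- We show that $\alpha^*$ is the exact threshold between polylogarithmic and polynomial memory for SSO-ID with a fixed budget (Theorems 2 and 4).
- We show that sliding windows admit a strictly better ratio than arbitrary lifespans (Theorem 3).
- We give a constant-factor algorithm with memory nearly linear in $k$ and polylogarithmic in $L$ (Theorem 1).

## 2 Problem Statement

**Data Stream.** Elements are read one at a time, and each reading is a *round*. An element $v$ comes with a timestamp $t_v$ and a lifespan $\ell_v\in\{1,\dots,L\}$. Timestamps are non-decreasing integers. The *deadline* of $v$ is $d_v=t_v+\ell_v-1$, and the active set at time $t$ is $\mathcal S_t=\{v:t_v\le t\le d_v\}$.

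**Monotone Submodular Function.** The objective $f$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(X\mid S)=f(X\cup S)-f(S)$. Elements of value zero are ignored, and all other singleton values lie in $[1,\Phi]$. Both $L$ and $\Phi$ are known.

**SSO-ID.** At any time $t$, the algorithm must return at most $k$ active elements. It is compared with
$$\mathrm{OPT}_t=\max\{f(S):S\subseteq\mathcal S_t,\ |S|\le k\}.$$
We use the element-store model of Huang et al. (2020). The algorithm can evaluate $f$ on any subset of its stored elements and the current element, and it outputs stored elements only. It may keep expired elements. Our upper bounds count words, each holding an element, a value or a counter. Our lower bound counts stored elements only, and allows unlimited computation and auxiliary memory.

**The Constant $\alpha^*$.** A function on a box of $\mathbb Z^3$ is *DR* if it is non-decreasing and its increment in each coordinate is non-increasing in all coordinates. Equivalently, applying it to the numbers of elements of three kinds gives a monotone submodular set function.

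**Definition 1 (Profile).** A *profile of order $N\ge1$* is a pair $(A,C)$ of DR functions on $\{0,\dots,N\}\times\mathbb Z_{\ge0}^2$ such that $A(0,0,0)=0$, the difference $A-C$ is non-decreasing, and $h(p):=A(0,p,0)$ satisfies
$$A(0,p,q)=h(p+q),\tag{P1}$$
$$A(1,p,0)=h(p+1).\tag{P2}$$
Let $\beta$ be the least constant such that every profile of every order satisfies
$$C(N,0,0)-C(0,0,N)\le\beta\,h(N).\tag{1}$$
Define $\alpha^*=1/(1+\beta)$.

The three coordinates count discarded optimal elements, earlier elements and later elements. The function $A$ is their value, and $C$ is their value together with the rest of the optimum. By (P1), earlier and later elements are interchangeable. By (P2), a single optimal element looks ordinary next to earlier ones. Inequality (1) bounds the loss from replacing $N$ optimal elements by $N$ later ones.

**Lemma 1.** $1.13<\beta<1.246$. Hence $0.445<\alpha^*<0.470$.

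*Remark.* All conditions in Definition 1 are linear. After normalizing $h(N)=1$, each order gives a linear program, and $\beta$ is the supremum of their values. We do not know a closed form for it.

## 3 Algorithms

This section presents three deterministic algorithms. All proofs follow the references. Throughout, $0<\epsilon<1/2$, and we may assume $L=2^D$ with $D\ge2$.

We cut time into periods of length $L$. Each period has its own structure, started $L$ steps before the period begins, so at most two structures run at once. A structure maintains a binary tree of dyadic intervals $u=[l_u,r_u]$ of query times, with the whole period as root. *Splitting* a leaf creates its two halves as children. A node that is deleted and created again counts as a new node.

A node $u$ *sees* an element $v$ if $d_v\ge l_u$, and $v$ *outlives* $u$ if $d_v\ge r_u$.

### 3.1 Warm-up: The TreeSieve Algorithm

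**Basic Idea.** Each node keeps witnesses that bound the optimum but may expire too early. It also keeps a solution whose elements outlive it. The witnesses of one node can improve the solutions of nodes to its left, so only a few nodes need children.

**Algorithm Description.** Fix a threshold $\theta$ and put $\gamma=\epsilon k\theta/D$. The state of a node $u$ consists of a solution $Y_u$, a witness set $T_u$ and a number $w_u$. The root starts from $(\emptyset,\emptyset,0)$. There are two rules.

- **Offer $v$ to $u$.** If $u$ sees $v$, $w_u<4k\theta$, and the gain $g=f(v\mid Y_u\cup T_u)$ is at least $2\theta$, add $v$ to $T_u$ and add $g$ to $w_u$.
- **Top up $u$.** If $f(Y_u)<k\theta$ and a stored element $y$ that outlives $u$ has $f(y\mid Y_u)\ge\theta$, add $y$ to $Y_u$.

A node is *closed* if
$$f(Y_u)\ge\min\{k\theta,\ w_u/2-\gamma\,\mathrm{depth}(u)\},\tag{2}$$
and *open* otherwise. When $v$ arrives, offer it to every node and repeat these steps.

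1. Top up all nodes until nothing changes. Delete the proper descendants of closed nodes.
2. If all leaves are closed, stop.
3. Split an open leaf. Each child copies the state the leaf had just before $v$ was offered to it. Offer $v$ to both children.

At time $t$, return $Y_u$ for the leaf $u$ containing $t$. We run this for geometrically spaced thresholds and return the best answer.

**Analysis.**

**Theorem 1.** TreeSieve is $(1/5-\epsilon)$-approximate and uses $O(k\epsilon^{-2}\log^2L\,\log(2k\Phi))$ memory.

### 3.2 RamseyStreaming: Attaining the Optimal Ratio

**Basic Idea.** We store look-alikes of the elements that each node sees. When many nodes are open, their look-alikes contain an approximate profile, and this lets us close one of them.

Fix a guess $V$ and ignore elements of value above $V$. For a precision $\eta>0$, write $\langle x\rangle=\lfloor x/(\eta V)\rfloor$. A *block* is a tuple of elements, with repetitions allowed. For a family $\mathcal F$ of blocks, let $\bar f(\mathcal F)$ be the expected value of a set that takes one uniformly random entry from each block, independently. A family is *homogeneous* if $\langle\bar f(\mathcal F')\rangle$ depends only on the size of the subfamily $\mathcal F'$.

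**Lemma 2.** For every $k$ and $\delta>0$, there are $X\ge k$ and $\eta>0$ with the following property. Let all singleton values be at most $V$. Let $O'=\{o_1,\dots,o_N\}$ and $Z$ be sets with $N\ge1$ and $N+|Z|\le k$. Let $K,P_1,\dots,P_X,Q_1,\dots,Q_X$ be a homogeneous family of blocks of length $N$, where $K=(y_1,\dots,y_N)$. Suppose that
$$\langle f(S\cup\{o_i\})\rangle=\langle f(S\cup\{y_i\})\rangle$$
for every $i$ and every set $S$ of entries of the $P$-blocks. Then some nonempty set $Q$ of at most $N$ entries of the $Q$-blocks satisfies
$$f(Z\cup Q)+\beta f(Q)\ge f(Z\cup O')-\delta V.\tag{3}$$

Fix $\delta=\epsilon/(2k)$, and take $X$ and $\eta$ from Lemma 2. Ramsey's theorem (Ramsey 1930) says that if the $s$-subsets of a large enough set receive boundedly many colors, then some subset of a prescribed size has all its $s$-subsets of one color. Applying it for $s=1,\dots,2X$ gives a number $R'$ such that any $R'$ blocks contain a homogeneous family of size $2X+1$. Choose $R$ so that every coloring of the pairs of an $R$-set with $k+1$ colors has a monochromatic subset of size $R'+1$.

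**Algorithm Description.** The algorithm has three components.

• **Chains.** A *chain* is a sequence of at most $Rk$ pairs (node, element). The *type* of an element $v$ over a chain $c$ is the list of numbers $\langle f(S\cup\{v\})\rangle$, where $S$ ranges over the sets of elements of $c$. We keep a library of chains with their creation rounds. Initially it contains only the empty chain.

To *feed* $v$, apply the following rule until nothing changes. Take a library chain $c$ of length below $Rk$ and a node $u$ that sees $v$. If the library has no extension $c\circ(u,y)$ in which $y$ has the same type over $c$ as $v$, add $c\circ(u,v)$.

• **Safe Nodes.** A *row* is a sequence $U=(u_1,\dots,u_R)$ of current nodes with $r_{u_a}\le l_{u_{a+1}}$ for all $a$. In particular, $R$ copies of a one-point interval form a row. A *$U$-chain* is a library chain whose nodes all belong to $U$.

A *shadow* for $u\in U$ is a pair $(e,\pi)$. Here $e$ is a round no later than the current one. The map $\pi$ sends each $U$-chain $c$ of length below $Rk$ created by round $e$ to an extension $c\circ(u,y)$ created by round $e$. A shadow thus describes how a forgotten element could have looked.

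Consider a list of shadows $(e_1,\pi_1),\dots,(e_n,\pi_n)$ for $u$, with $1\le n\le k$ and $e_1\le\dots\le e_n$. The list is *covered* if, for some $1\le N\le n$, there is a $U$-chain $c$, cut into consecutive blocks of length $N$, such that:

- **C1.** If $N<n$, then $c$ was created by round $e_{N+1}$.
- **C2.** One block $K$ is obtained by applying $\pi_1,\dots,\pi_N$, in this order, to the part of $c$ before $K$.
- **C3.** The block $K$ and $2X$ other blocks $P_1,\dots,P_X,Q_1,\dots,Q_X$ form a homogeneous family. The $P$-blocks precede $K$, and all entries of the $Q$-blocks outlive $u$.

The node $u$ is *safe for $U$* if all such lists are covered.

• **Recursion.** The top copy of the algorithm has rank $k$, and a copy of rank $0$ does nothing. When a copy of rank $j$ creates a chain, it starts one copy of rank $j-1$ for each nonempty set $Q$ of at most $k$ elements of the chain. The new copy has objective $f(\cdot\mid Q)$ and the same constants. It receives all elements from the current one onward. A chain and its copies are retained while the chain is in the library or is *pinned* by some node.

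When $v$ arrives, mark all nodes open and feed $v$. Then repeatedly perform the first applicable step.

1. If an open node $u$ is safe for a row $U$, mark $u$ closed. Let $u$ pin all $U$-chains in place of its previous pins. Delete the proper descendants of $u$ with their pins, and remove from the library all chains that mention them.
2. If some leaf is open, split it, mark its children open, and feed $v$ again.
3. Pass $v$ to the copies of all retained chains, and end the round.

At time $t$, return the best set of at most $k$ active elements stored anywhere in the recursion. We run this for $V=1,2,4,\dots,2^{\lceil\log_2\Phi\rceil}$.

**Analysis.** The following lemma keeps the tree small.

**Lemma 3.** Every row $U$ contains a node that is safe for $U$.

**Theorem 2.** For every $k$ and $\epsilon$, RamseyStreaming is $(\alpha^*-\epsilon)$-approximate. Its memory, and its time per element or query, are at most $(\log L)^{O_{k,\epsilon}(1)}\log(2\Phi)$.

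*Remark.* The exponent comes from compactness and Ramsey's theorem, and it is far too large for practice. The theorem identifies the achievable ratio. For large budgets, Theorem 1 is the useful bound.

### 3.3 WindowStreaming: The Advantage of Homogeneous Decay

**Basic Idea.** When all lifespans are equal, every element that arrives after an active set $Q$ is also active. One substitution therefore suffices, and the rest of the stream can be treated as insertion-only.

**Algorithm Description.** Run the top copy of RamseyStreaming. Replace the recursive copy for each $Q$ by SieveStreaming with objective $f(\cdot\mid Q)$ and budget $k-|Q|$. On an insertion-only stream with budget at most $k$, SieveStreaming is $(1/2-\epsilon)$-approximate and uses $O(k\epsilon^{-1}\log(2k))$ memory (Badanidiyuru et al. 2014).

**Analysis.**

**Theorem 3.** If all lifespans equal $L$, WindowStreaming attains ratio $1/(1+\beta-1/5000)-O(\epsilon)$ within the bounds of Theorem 2.

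## 4 Lower Bound

The hard stream consists of nested waves, as in the motivating example. Each wave realizes a nearly extremal profile and hides $N$ optimal elements in one random batch.

**Theorem 4.** For every $\epsilon$, there are $k$ and $\rho>0$ with the following property. Suppose a randomized algorithm with budget $k$ returns expected value at least $(\alpha^*+\epsilon)\mathrm{OPT}_t$ on all streams with lifespans at most $L$. Then it stores $\Omega_\epsilon(L^\rho)$ elements on some stream. The hard streams have $\Phi=O_\epsilon(1)$, and in terms of their length $n$ the bound is $\Omega_\epsilon(\sqrt n)$.

*Remark.* By Theorems 3 and 4, there are a fixed ratio and a fixed budget that take polylogarithmic memory on sliding windows and polynomial memory under inhomogeneous decay.

## 5 Related Work

**Streaming Submodular Optimization.** The closest work is Zhao et al. (2019), discussed above. For sliding windows, Chen, Nguyen and Zhang (2016) and Epasto et al. (2017) adapt smooth histograms (Braverman and Ostrovsky 2007) and obtain ratios $1/4-\epsilon$ and $1/3-\epsilon$, respectively. Epasto et al. also obtain $1/2-\epsilon$ with memory proportional to $\sqrt L$. Huang et al. (2020) study insertion-only algorithms with memory exponential in $k$. Our recursion resembles their branching on a look-alike of the first optimal element. Hajiaghayi, Mittal and Monemizadeh (2026) use Ramsey's theorem in an optimal insertion-only algorithm for a knapsack constraint. Our chains are a version of the tree of types of Erdős and Rado (1952).

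**Lower Bounds.** We follow Huang et al. (2020) in hiding optimal elements through functions of color counts. The composition of many stages with increasing weights follows Feldman et al. (2023). A secretly chosen phase also yields a square-root bound for sliding-window $k$-center (arXiv:2612.12019). Our construction adds nested deadlines and turns an arbitrary profile into a hard instance, which is what makes the bound tight.

**Streaming Models.** Blank et al. (2025) study counting, sampling and clustering under arbitrary expirations, and ask which problems become harder than on sliding windows. Lazily refined dyadic trees were used for correlated aggregates by Tirthapura and Woodruff (2012).

## 6 Conclusion

For fixed budgets, the optimal small-memory ratio of SSO-ID is $\alpha^*$. It is strictly smaller than the ratios achievable on insertion-only streams and on sliding windows. We leave open whether $\alpha^*$ has a closed form, and whether it can be attained with memory polynomial in both $k$ and $\log L$.

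## Proof of Lemma 1

**Upper bound on $\beta$.** Fix a profile of order $N$. By DR and (P2),
$$A(N,p,0)-h(p)\le N\,(h(p+1)-h(p)).\tag{4}$$
Since $C$ and $A-C$ are non-decreasing,
$$C(N,0,0)-C(0,p,q)\le A(N,p,q)-A(0,p,q).\tag{5}$$

For real $p,q\ge0$, let $\hat p,\hat q$ be independent Poisson variables with means $Np,Nq$. Define
$$H(p)=\mathbb E\,h(\hat p),\qquad \varphi(p,q)=\mathbb E[A(N,\hat p,\hat q)-A(0,\hat p,\hat q)],\qquad \psi(q)=C(N,0,0)-\mathbb E\,C(0,0,\hat q).$$
DR functions grow at most linearly, so these functions are smooth. Each derivative equals $N$ times an expected increment. This gives the following facts.

- $H$ is concave and non-decreasing, and $H(0)=0$.
- $\varphi$ is non-negative and non-increasing in $q$. By (4), $\varphi(p,0)\le H'(p)$.
- By (P1), $H(p+q)+\varphi(p,q)=\mathbb E\,A(N,\hat p,\hat q)$, which is concave in $p$.
- $\psi$ is convex and non-increasing. By (5), $\psi(q)\le\varphi(0,q)$.

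Jensen's inequality gives $H(1)\le h(N)$ and $\psi(1)\ge C(N,0,0)-C(0,0,N)$. It therefore suffices to bound $\psi(1)$ by a multiple of $H(1)$.

Put $\sigma=5/9$ and $g(p)=\varphi(p,\sigma p)$. Then $0\le g\le H'$ and $g'(p)\le\varphi_p(p,\sigma p)$. Bound the concave function $x\mapsto H(x+\sigma p)+\varphi(x,\sigma p)$ at $x=0$ by its tangent at $x=p$. We obtain
$$\psi(\sigma p)\le g(p)-pg'(p)+b(p),\tag{6}$$
where
$$b(p)=H(p+\sigma p)-H(\sigma p)-pH'(p+\sigma p)=\int_{\sigma p}^{(1+\sigma)p}(y-\sigma p)(-H''(y))\,dy.$$

Integrate (6) over $[0,20]$ with weight $\omega(p)=\min\{1,p^{-2}\}$. The total weight is $1.95$, and the weighted mean of $p$ is $(1/2+\ln20)/1.95<1/\sigma$. So the left side is at least $1.95\,\psi(1)$. On the right side,
$$\int_0^{20}\omega\,(g-pg')=\Big(2\int_0^1g-g(1)\Big)+\Big(g(1)-\frac{g(20)}{20}\Big)\le2H(1).$$
In $\int\omega b$, the coefficient of $-H''(y)$ is at most
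$$\int_{y/(1+\sigma)}^{y/\sigma}(y-\sigma p)\,\omega(p)\,dp\le\min\Big\{\frac{y^2}{2\sigma(1+\sigma)^2},\ 1-\sigma\ln\frac{1+\sigma}{\sigma}\Big\}\le0.428\min\{y,1\}.$$
Also, $\int_0^\infty\min\{y,1\}(-H''(y))\,dy\le H(1)$. Hence $\beta\le2.428/1.95<1.246$.

**Lower bound on $\beta$.** We construct continuous functions and then discretize them. For $p,q\ge0$, write $P=p+2$. Now let $\sigma=2/11$ and
$$H(x)=2\ln(1+x/2),\qquad\psi(p,q)=\frac2{P+\sigma q},\qquad\varphi(p,q)=\int_P^\infty(t-P)\min\Big\{\frac4{t^3},\frac2{(t+q)^2}\Big\}dt.$$
Call a $C^1$ function DR if its partial derivatives are non-negative and non-increasing in both variables. We verify four properties.

*(a) $\varphi$ is non-increasing in both variables, and $\varphi(p,0)=2/P=H'(p)$.* This follows from the integral, since $4/t^3\le2/t^2$ for $t\ge2$.

*(b) $H(p+q)+\varphi$ is DR.* Write $q=2u^2(u-1)$ with $u\ge1$. The second term of the minimum is the smaller one exactly when $t<t^*:=2u^2$, and $t^*$ increases with $q$. If $P\ge t^*$, then $\varphi=2/P$. If $P<t^*$, then
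$$\varphi_{pq}=\int_P^{t^*}\frac{4\,dt}{(t+q)^3},\qquad\varphi_{qq}\le\int_P^{t^*}\frac{12(t-P)\,dt}{(t+q)^4}.$$
In both regions, $\varphi_{pp}$, $\varphi_{pq}$ and $\varphi_{qq}$ are at most $2/(P+q)^2=-H''(p+q)$. So the $C^1$ function $H(p+q)+\varphi$ has non-increasing partial derivatives. They are non-negative because the function is non-negative on the whole quadrant.

*(c) $-\psi$ is DR, and $H(p+q)+\psi$ is non-decreasing.* The first claim is immediate. The second follows from $(P+\sigma q)^2\ge P+q$. At $P=2$, this reads $2-3q/11+4q^2/121\ge0$, which holds because the discriminant is negative. The difference of the two sides increases with $P$.

*(d) $\psi\le\varphi$.* This is clear for $P\ge t^*$. Otherwise put $w=1-P/t^*$ and $y=1/u$, so that $0<w\le1-y^2$. Integration gives
$$u^2\varphi=1+w+2u^2\big(-\ln(1-wy)-wy\big)\ge1+w+w^2+\tfrac23w^3y.$$
Moreover, $u^2\psi=1/E$, where $E=1-w+\sigma(u-1)$. Using $1+w+w^2\ge3w$, we get
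$$\frac{\varphi}{\psi}\ge1-w^3+3\sigma(u-1)w+\tfrac23w^3yE.$$
So it suffices to show $3\sigma(u-1)/w^2+\frac23yE\ge1$. The left side decreases with $w$. At $w=1-y^2$, it equals
$$\frac{6/11}{y(1-y)(1+y)^2}+\frac23\big(y^3+\sigma(1-y)\big).$$
If $y\le0.46$, the denominator is at most $1.46^2/4<6/11$, and we are done. If $y\ge0.46$, the second term is increasing and exceeds $0.13$. The denominator is largest at $y=(1+\sqrt{17})/8$, where it is below $5/8$. So the first term exceeds $0.872$, which proves (d).

Now fix $N$. Let $\bar\varphi(p,q)$ and $\bar\psi(p,q)$ be the averages of $\varphi(p+s,q)$ and $\psi(p+s,q)$ over $s\in[0,1/N]$. Since $H'$ is decreasing and convex, $H(x)-H(x+s)$ is non-decreasing and concave. Hence (b), (c) and (d) also hold for $\bar\varphi$ and $\bar\psi$. Define
$$A(o,p,q)=H\Big(\frac{p+q}N\Big)+\frac oN\,\bar\varphi\Big(\frac pN,\frac qN\Big),\qquad C(o,p,q)=-\Big(1-\frac oN\Big)\bar\psi\Big(\frac pN,\frac qN\Big).$$
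Both functions are DR by (a)–(c). For fixed $o$, the function $A-C$ is a convex combination of $H+\bar\psi$ and $H+\bar\varphi$, so it is non-decreasing in $p$ and $q$. By (d), it is non-decreasing in $o$. Property (P1) is clear, and (P2) follows from (a). Letting $N\to\infty$ in (1) gives
$$\beta\ge\frac{\psi(0,1)}{H(1)}=\frac{11/12}{2\ln(3/2)}>1.13.\qquad\blacksquare$$

## Proof of Theorem 1

A node that is closed after receiving the current element stays closed for the rest of the round. So a leaf $z$ that is split either was a closed leaf at the start of the round, or was created in this round. By induction, the state $(Y_0,T_0,w_0)$ that it passes to its children satisfies (2) with $\mathrm{depth}(z)$. The state of each descendant arises from this state by applications of the two rules at nodes strictly below $z$ on the path to that descendant.

**Memory.** After Step 1, let $u$ and $u'$ be open nodes with $r_u<l_{u'}$. Let $z$ be their lowest common ancestor, with $(Y_0,T_0,w_0)$ as above. Put $T=T_{u'}\setminus T_0$ and $\Delta=w_{u'}-w_0$.

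Every element of $T$ was seen by a node in the right half of $z$, so it outlives $u$. The offer rule and submodularity give $f(Y_0\cup T)\ge f(Y_0)+\Delta$ and $\theta|T|\le\Delta/2$. Since $u$ is open, $f(Y_0)\le f(Y_u)<k\theta$, and the top-up rule gives $f(T\mid Y_u)\le\theta|T|$. Therefore
$$f(Y_u)\ge f(Y_0)+\Delta/2\ge w_{u'}/2-\gamma(\mathrm{depth}(u)-1).$$
As $u$ is open, it follows that $w_{u'}<w_u-2\gamma$ and $w_{u'}<4k\theta$. Thus there are only $O(D/\epsilon)$ pairwise disjoint open nodes. All internal nodes are open at this point, so the tree has $O(D^2/\epsilon)$ nodes. Each has $|Y_u|\le k$ and $|T_u|\le2k$.

If a one-point node $u$ were open, the same argument would apply with $u'=u$ and $z$ its parent, giving $w_u<w_u-2\gamma$. So such nodes are never split, and each round terminates.

**Approximation.** Let $u$ be the leaf containing $t$. All elements of $Y_u$ are active. Suppose $f(Y_u)<k\theta$. Then (2) gives $w_u\le2f(Y_u)+2\epsilon k\theta<4k\theta$. Every active element was therefore tested during the history of this state, and its gain on $Y_u\cup T_u$ is below $2\theta$. Summing gains in order of insertion shows that $f(Y_u\cup T_u)\le f(Y_u)+w_u$. Hence
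$$\mathrm{OPT}_t\le f(Y_u)+w_u+2k\theta\le3f(Y_u)+(2+2\epsilon)k\theta.$$
A nonzero optimum lies in $[1,k\Phi]$. So among $O(\epsilon^{-1}\log(2k\Phi))$ thresholds, one satisfies $(1-\epsilon)\mathrm{OPT}_t\le5k\theta\le\mathrm{OPT}_t$. For that threshold, $f(Y_u)\ge(1/5-\epsilon)\mathrm{OPT}_t$ whether or not $f(Y_u)<k\theta$. $\blacksquare$

## Proof of Lemma 2

Scale so that $V=1$. For $o\le N$ and $p,q\le X$, form a random set $S$ as follows. Choose $o$ elements of $O'$, $p$ of the $P$-blocks and $q$ of the $Q$-blocks, uniformly without replacement. Take one uniformly random entry from each chosen block. Put
$$A(o,p,q)=\mathbb E f(S),\qquad C(o,p,q)=\mathbb E f(Z\cup S).$$

An increment of $A$ or $C$ is the expected gain of one more random choice. By symmetry and submodularity, this gain cannot grow when more choices precede it. So both functions are DR. The difference $A-C=-\mathbb E f(Z\mid S)$ is non-decreasing, and $0\le A\le C\le k+p+q$.

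By homogeneity, (P1) holds within $\eta$ when $p+q\le X$. Replacing $o_i$ by $y_i$ and then using homogeneity shows that (P2) holds within $2\eta$ when $p<X$. If no set $Q$ satisfies (3), then averaging gives
$$C(0,0,N)+\beta A(0,0,N)\le C(N,0,0)-\delta.$$

Suppose the lemma fails with $\eta=1/X$ for every $X\ge k$. Pass to a subsequence of counterexamples with the same $N$. By a diagonal argument, we may assume that $A$ and $C$ converge pointwise. The limit is a profile of order $N$ that violates (1), a contradiction. $\blacksquare$

## Proof of Lemma 3

Suppose that each $u_a$ has an uncovered list of shadows $(e_{a,i},\pi_{a,i})_i$. Color each pair $a<a'$ by the number of indices $i$ with $e_{a,i}<e_{a',1}$. There is a set $I$ of $R'+1$ indices whose pairs all have one color $\nu$.

We use the following observation. Starting from the empty chain, we can apply any sequence of at most $R'k$ shadows whose rounds are non-decreasing. Indeed, each result is a $U$-chain created by the round of the last shadow applied, so the next shadow applies to it.

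• **If $\nu\ge1$.** Put $N=\nu$. For $a<a'$ in $I$, we have $e_{a,N}<e_{a',1}$. We also have $e_{a',1}\le e_{a,N+1}$ whenever the latter exists.

Let $a^*=\max I$. Go through the other indices $a$ in increasing order, and apply $\pi_{a,1},\dots,\pi_{a,N}$ for each. This gives a chain $c$ with $R'$ blocks, created before round $e_{a^*,1}$. Choose a homogeneous family of $2X+1$ of these blocks. Let $K$ be its middle block, belonging to index $a$. Take the earlier $X$ as $P$-blocks and the later $X$ as $Q$-blocks.

Conditions C1 and C2 hold for the list of $u_a$. Each entry of a $Q$-block is seen by some $u_{a'}$ with $a'>a$, so it outlives $u_a$. Thus C3 holds too.

• **If $\nu=0$.** Now $e_{a',1}\le e_{a,1}$ for $a<a'$ in $I$. Put $N=1$, and apply $\pi_{a,1}$ for $R'$ indices of $I$ in decreasing order. Choose a homogeneous family of $2X+1$ blocks. Let $K$ be its last block, belonging to index $a$, and cut the chain after $K$.

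The resulting chain was created by round $e_{a,1}$, which gives C1. Condition C2 holds by construction. The other $2X$ blocks precede $K$ and belong to larger indices, so any equal division into $P$-blocks and $Q$-blocks satisfies C3.

In both cases one of the lists is covered, a contradiction. $\blacksquare$

## Proof of Theorem 2

We number the rounds separately within each copy.

**Memory and time.** By Lemma 3, a one-point node is safe for the row made of its own copies, so it is never split. Each node is closed at most once and split at most once per round. Hence each round terminates, with all leaves closed.

When Step 2 is performed, no open node is safe. By Lemma 3, there are fewer than $R$ pairwise disjoint open nodes. Every internal node is open, so the tree always has $O(RD)$ nodes.

The number of types over a chain is bounded in terms of $k$ and $\epsilon$. So the library has $D^{O_{k,\epsilon}(1)}$ chains, and each row $U$ has $O_{k,\epsilon}(1)$ $U$-chains. The latter bound also limits the pins of each node. A round $e$ enters the definition of safety only through the set of $U$-chains created by round $e$. Hence a safety test is a search of size $O_{k,\epsilon}(1)$ on those chains. There are $D^{O_{k,\epsilon}(1)}$ rows, each chain has $O_{k,\epsilon}(1)$ copies, and the recursion has depth $k$. The claimed bounds follow.

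**Approximation.** Fix a query time $t$. We prove the following claim by induction on $j$.

*Suppose a copy of rank $j$ with objective $g$ is running at time $t$, and $O$ is a set of at most $j$ active elements that it has received. Then the copy and its recursive copies store an active set $S$ with $|S|\le|O|$ and*
$$(1+\beta)g(S)\ge g(O)-|O|\,\delta V.$$

This is trivial for $O=\emptyset$. Otherwise, let $e_1$ be the round of the first element of $O$. On the path from the root to the leaf containing $t$, let $u$ be the deepest node created by round $e_1$.

The node $u$ has been closed in some round no earlier than $e_1$. If $u$ is a leaf, it was closed in the latest round. If not, its children were created in a round $e'>e_1$. A node is never split after being closed in the same round, so $u$ was a closed leaf at the end of round $e'-1$.

Let $s\ge e_1$ be the last round in which $u$ was closed, and let $U$ be the row used. The $U$-chains of that moment are still pinned by $u$. Let $o_1,\dots,o_n$ be the elements of $O$ received by round $s$, and let $e_1<\dots<e_n$ be their rounds.

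The node $u$ sees each $o_i$ and existed during the last feeding of $o_i$. So every $U$-chain $c$ of length below $Rk$ created by round $e_i$ has an extension $c\circ(u,y)$, also created by round $e_i$, in which $y$ has the type of $o_i$ over $c$. This extension is still in the library when $u$ is closed, since all its nodes belong to $U$. These extensions define a shadow $(e_i,\pi_i)$.

Since $u$ is safe for $U$, this list of shadows is covered, say with length $N$ and chain $c$. Put $O'=\{o_1,\dots,o_N\}$ and $Z=O\setminus O'$. By C2 and C3, Lemma 2 applies. It gives a nonempty set $Q$ of at most $N$ elements of $c$ such that
$$g(Z\cup Q)+\beta g(Q)\ge g(O)-\delta V.$$
The elements of $Q$ outlive $u$, so they are active.

The chain $c$ existed in round $s$. Together with C1, this shows that no element of $Z$ arrived before the round in which $c$ was created. Therefore the copy of $c$ with objective $g(\cdot\mid Q)$ has received all of $Z$. It is still running because $c$ is pinned. By induction, it stores an active set $S'$ with $|S'|\le|Z|$ and $(1+\beta)g(S'\mid Q)\ge g(Z\mid Q)-|Z|\delta V$. For $S=Q\cup S'$, we obtain
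$$(1+\beta)g(S)\ge g(Z\cup Q)+\beta g(Q)-|Z|\delta V\ge g(O)-|O|\delta V.$$
This proves the claim.

Finally, take the least guess $V$ that bounds all active singleton values. If $\mathrm{OPT}_t>0$, then $V\le2\,\mathrm{OPT}_t$. Applying the claim to the top copy and an optimal set gives $f(S)\ge(1-\epsilon)\alpha^*\mathrm{OPT}_t$. $\blacksquare$

## Proof of Theorem 3

Consider a profile with $C\ge A$. Put $\zeta=C(0,0,N)-h(N)\ge0$, $\Delta(i)=h(i+1)-h(i)$ and $s=\lceil N/20\rceil$. We have $C(0,p,N)\le h(p+N)+\zeta$ and $C(0,p,N+s)\ge h(p+N+s)$. Concavity in the third coordinate gives
$$C(0,p,0)\le\Big(1+\frac Ns\Big)C(0,p,N)-\frac NsC(0,p,N+s)\le h(p+N)+21\zeta-N\Delta(p+N+s-1).$$
By (4) and (5), $C(N,0,0)\le C(0,p,0)+N\Delta(p)$. Averaging over $p=0,\dots,N-1$ yields
$$C(N,0,0)\le h(N)+h(2N-1)-h(2N+s-1)+h(N+s-1)+21\zeta\le2.05\,h(N)+21\zeta.$$

Inequality (1) says that $C(N,0,0)\le(1+\beta)h(N)+\zeta$. Combine these two bounds with weights $1/400$ and $399/400$, and put $\kappa=1+\beta-1/5000$. Since $\beta>1.13$,
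$$C(N,0,0)\le\kappa\,h(N)+1.05\,\zeta\le\kappa\,(h(N)+\zeta/2).$$

The limit profiles in the proof of Lemma 2 satisfy $C\ge A$. So, with suitable $X$ and $\eta$, that lemma also holds with (3) replaced by
$$\kappa\big(f(Q)+\tfrac12f(Z\mid Q)\big)\ge f(Z\cup O')-\delta V.$$
Use these constants, and follow the proof of Theorem 2 for the top copy and an optimal set. We obtain such a nonempty active set $Q$, whose SieveStreaming instance has received all of $Z$ and has budget at least $|Z|$. Its output $S'$ satisfies $f(S'\mid Q)\ge(1/2-\epsilon)f(Z\mid Q)$.

The elements of $S'$ arrived no earlier than those of $Q$, so they are active. Hence $f(Q\cup S')\ge(1/\kappa-O(\epsilon))\mathrm{OPT}_t$. $\blacksquare$

## Proof of Theorem 4

**A bounded profile.** Choose a profile with $h(N)>0$ for which (1) is nearly tight, and put $B=C(N,0,0)-C$. For a small $\delta>0$, let $T=B(0,0,0)/\delta$ and
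$$A'=\min\{A,T\},\qquad B'=\max\{0,(1-\delta)B-\delta A\}.$$
Taking the minimum with a constant preserves DR, so $A'$ and $-B'$ are DR. Wherever $B'>0$, we have $A<(1-\delta)T$ and hence $A+B'\le T$. It follows that
$$A'+B'=\min\big\{T,\ \max\{A,(1-\delta)(A+B)\}\big\},$$
which is non-decreasing.

Rename $A',B'$ as $A,B$, and again write $h(p)=A(0,p,0)$. Put $\psi(q)=B(0,0,q)$ and $c=h(N)+\psi(N)$. With a suitable choice of the profile and of $\delta$, we have:

- $A$ and $-B$ are DR, $A,B\ge0$, and $A+B$ is non-decreasing and at most $T$.
- $A(0,0,0)=B(N,0,0)=0$, and $A$ satisfies (P1) and (P2).
- $h(N)/c\le\alpha^*+\epsilon/4$.

**The stream.** Fix an integer $j_0\ge T/c$ and a large constant $j_1$. Put $J=j_1-j_0$ and $k=NJ+1$. Waves $j=j_1,j_1-1,\dots,j_0+1$ arrive in this order, followed by one element $z$. Each wave consists of $m$ consecutive *batches*, and each batch consists of $N$ consecutive *groups* of $m$ elements. The stream has length $n=JNm^2+1$, and its elements have timestamps $1,\dots,n$.

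In wave $j$, choose a batch $i_j$ uniformly at random. In each group of that batch, choose one *hidden* element uniformly at random. All these choices are independent. The other elements of batches $1,\dots,i_j$ are *early*, and the elements of the remaining batches are *late*.

Put $m_j=m^{j-j_0-1}$, $\tau_{j_1+1}=n$ and $\tau_j=\tau_{j+1}+(i_j-1)m_j$. Batch $a$ of wave $j$ has deadline $\tau_{j+1}+am_j$, which depends only on choices in earlier waves. The element $z$ has deadline $n+m^J$.

We query at time $t=\tau_{j_0+1}+1$. For every wave $j$, we have $\tau_j<t\le\tau_j+m_j$. So batch $a$ of wave $j$ is active exactly when $a\ge i_j$, and $z$ is active.

**The objective.** Let $A_j(S)$ and $B_j(S)$ be the values of $A$ and $B$ at the numbers of hidden, early and late elements of wave $j$ in $S$. Put $\lambda_j=1/(cj)\le1/T$, and define
$$W_{j_0}(S)=\mathbf 1[z\in S],\qquad W_j=(1-W_{j-1})\lambda_jA_j+W_{j-1}(1-\lambda_jB_j),\qquad f=W_{j_1}.$$

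By induction, $W_j$ is normalized and takes values in $[0,1]$. It is also monotone and submodular, as the following two cases show. Here $\Delta$ denotes the gain of the element considered.

- An element that arrives after wave $j$ has gain $(1-\lambda_j(A_j+B_j))\,\Delta W_{j-1}$. This is a product of non-negative, non-increasing factors.
- An element of wave $j$ has gain $\lambda_j[(1-W_{j-1})\Delta A_j+W_{j-1}(-\Delta B_j)]$. Here $\Delta A_j\ge-\Delta B_j\ge0$. Both quantities are non-increasing in $S$, and the weight on the smaller one is non-decreasing.

The singleton values belong to a finite set independent of $m$, so $\Phi=O_\epsilon(1)$ after scaling. The hidden elements and $z$ form an active set of size $k$ on which every $W_j$ equals $1$. Thus $\mathrm{OPT}_t=1$.

**Late elements have small value.** Let $S$ have at most $k$ elements, all late except possibly $z$. Let $q_j$ of them lie in wave $j$. Then
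$$W_j=W_{j-1}+\frac{G(W_{j-1},q_j)}{cj},\qquad G(w,q)=(1-w)h(q)-w\psi(q).$$

Put $h_1=h(N+1)-h(N)$ and $\psi_1=\psi(N)-\psi(N+1)$, so that $h_1\ge\psi_1\ge0$. Define
$$\alpha'=\frac{h(N)}c+\frac\epsilon4,\qquad\mu(w)=(1-w)h_1+w\psi_1+\frac{\epsilon c}{4N}.$$
The function $\mu$ is positive and non-increasing on $[0,1]$. Since $h$ is concave, $\psi$ is convex and $q\ge0$,
$$G(w,q)\le c(\alpha'-w)+\mu(w)(q-N).$$

Consider the potential $\xi(w)=N+\int_{\alpha'}^wc/\mu(x)\,dx$. It is increasing and convex, so
$$\xi(w)+\xi'(w)\frac{G(w,q)}c\le\xi(w)+\xi'(w)(\alpha'-w)+q-N\le\xi(\alpha')+q-N=q.$$
We have $|G|\le T$, and $\xi''$ is bounded on $[0,1]$. Taylor's theorem therefore gives
$$j\,\xi(W_j)\le(j-1)\,\xi(W_{j-1})+q_j+O(1/j),$$
with a constant independent of $j_1$, $m$ and $S$. Summing over $j$ and using $\sum_j q_j\le k\le Nj_1$, we get
$$\xi(f(S))\le N+O\Big(\frac{\log j_1}{j_1}\Big).$$
Since $\xi(\alpha')=N$ and $\xi'\ge c/\mu(0)$, we can fix $j_1$ so that every such set satisfies
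$$f(S)\le\alpha'+\epsilon/4\le\alpha^*+3\epsilon/4.\tag{7}$$

**The algorithm loses the special batches.** Suppose the algorithm stores at most $M$ elements. Fix a wave $j$, the algorithm's random bits, and the choices in all earlier waves.

Until wave $j$ ends, every queried set has $W_{j-1}=0$. So the oracle depends on the choices in wave $j$ only through $A_j$. Define a *reference run* up to the end of the wave by replacing $A_j(S)$ with $h(s)$, where $s$ is the number of elements of wave $j$ in $S$. This run is independent of $i_j$ and of the hidden positions in wave $j$.

Call wave $j$ *bad* if the reference run holds a hidden element of this wave at the end of its group, or holds an element of batch $i_j$ at the end of the wave. These two events have probability at most $NM/m$ and $M/m$, respectively.

Suppose the wave is not bad. Then the wave-$j$ part of each reference query contains either no hidden element, or exactly one hidden element and no late element. By (P1) and (P2), the true answer equals the reference answer. So the true run coincides with the reference run, and it holds no element of batch $i_j$ when the wave ends.

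With probability at least $1-J(N+1)M/m$, no wave is bad. In that case, every stored element that is active at time $t$ is late or equals $z$, and (7) applies. Since $f\le1$, expected value at least $\alpha^*+\epsilon$ requires
$$M\ge\frac{\epsilon m}{4J(N+1)}.$$

Finally, $n=O_\epsilon(m^2)$ and all lifespans are at most $n+m^J$. Take the largest $m$ with $n+m^J\le L$. This proves the theorem with $\rho=1/\max\{2,J\}$. $\blacksquare$
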